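# Spurious oscillations in group SCAD regression with unstandardized B-spline coefficients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** When group SCAD selects transcriptional factors (TFs) from a cell cycle time course, a cyclic fitted effect is read as evidence that the TF is real. A rerun on permuted expression values is read as a measure of false selection. Both readings depend on what a false discovery looks like.

**Results:** We analyse the algorithm of Wang, Chen and Li (2007), with a deterministic tuning parameter in the range of their oracle theorem. We assume a fixed number of TFs with a generic non-singular covariance matrix, strong true effects and i.i.d. light-tailed errors. We find the exact exponent of the probability of false selection, without any convexity condition. Given that $q$ irrelevant TFs are selected, each of their curves asymptotically changes sign at least $d-\sqrt{2q}$ times, where $d$ is the number of basis functions. Unless the irrelevant TFs are strongly collinear, the curves approach one explicit, maximally oscillating spline. For the yeast sampling times and equally spaced knots, its interior peaks are 63 min apart. On permuted data, with no deletion cutoff, the same algorithm has a different exact exponent and its selected curves asymptotically have no sign change.

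**Conclusions:** In this regime the procedure can turn white noise into an apparent cell cycle rhythm that permutation does not reveal. With Gaussian errors, penalizing the norm of the curve removes the preference for any shape.

## 1 INTRODUCTION

A time course experiment yields a curve for every selected regulator, and the shape of that curve is often the first check on the selection. Wang *et al.* (2007) introduced group SCAD (gSCAD) for such experiments. They expanded the effect of each TF in B-splines and applied the penalty of Fan and Li (2001) to the Euclidean norm of the coefficients. In the yeast data of Spellman *et al.* (1998), they found 52 TFs beyond the known cell cycle regulators. Nearly all had periodic-looking effects, and very few TFs were selected after the expression values were permuted.

The theory of non-convex penalties mostly gives sufficient conditions for finding the oracle estimator, with upper bounds on the failure probability (Fan *et al.*, 2014; Kim and Kwon, 2012; Loh and Wainwright, 2017; Zhang, 2010). The exact results we know of concern special designs. Pötscher and Leeb (2009) treated orthogonal regressors. Closest to our work, Ke and Wang (2022) found exact error exponents for scalar SCAD, including weak signals, when the Gram matrix consists of $2\times2$ blocks.

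Two other strands are relevant. Standardization within groups has been used or recommended by Wang *et al.* (2008), Simon and Tibshirani (2012) and Breheny and Huang (2015). Breheny (2019) noted that permuting the response addresses only marginal false discoveries. To our knowledge, none of these works describes the shape of a falsely selected curve.

In this article, we determine both the error exponent and that shape, for generic correlated designs of fixed dimension and strong true effects. The exponent comes from an exact formula for the least noise that creates a false critical point. The shape comes from total positivity. Slutsky (1937) showed that averaging noise can create apparent cycles; here they are created by selection.

Section 2 gives the model and algorithm, and Section 3 the results. Sections 4 and 5 treat examples and the yeast design, and Section 6 discusses limitations. Proofs are in the Supplementary Materials at the end.

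## 2 FUNCTIONAL RESPONSE MODEL AND THE gSCAD PROCEDURE

For genes $i=1,\dots,n$ and times $t_1<\dots<t_T$, let

$$y_{ij}=\mu(t_j)+\sum_{k=1}^K X_{ik}\beta_k(t_j)+\epsilon_{ij},\qquad \beta_k(t)=\sum_{l=1}^d\theta^*_{kl}B_l(t).$$

The binding probabilities $X_{ik}\in[0,1]$ are non-random. The $d\ge2$ B-splines are non-negative and sum to one. We assume that the $T\times d$ matrix $B=(B_l(t_j))$ has rank $d$, and that any two consecutive B-splines are both positive at some $t_j$.

Put $m=nT$ and $G=2B'B/T$. Let $\Sigma_n$ be the sample covariance matrix of the rows of $X$, with divisor $n$. For a positive definite matrix $H$, define

$$\langle\theta,z\rangle_H=\operatorname{tr}(\theta'HzG),\qquad Q_H(\theta)=\langle\theta,\theta\rangle_H .$$

We write $\theta_k$ for row $k$ of $\theta$, and drop the subscript $H$ when it is clear.

Let $\tilde\theta$ be the least squares estimate. After minimizing over $\mu$ and dividing by $m$, the loss of Wang *et al.* (2007) is, up to a constant,

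$$\tfrac12Q_{\Sigma_n}(\tilde\theta-\theta)+\sum_k p_\lambda(\|\theta_k\|).\tag{1}$$

Here $p_\lambda(0)=0$, $p'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ and $a=3.7$.

### 2.1 The algorithm

For weights $w_k\in[0,\infty]$, define the ridge fit

$$R_w(z)=\arg\min_\theta\Big\{Q(z-\theta)+\sum_k w_k\|\theta_k\|^2\Big\},$$

where an infinite weight forces a zero row. The published starting value replaces $p_\lambda(x)$ by $x^2$ in (1). It is therefore $\theta^{(0)}=R_2(\tilde\theta)$, with all weights equal to 2. The iteration is

$$\theta^{(\ell+1)}=R_w(\tilde\theta),\qquad w_k=p'_\lambda(\|\theta_k^{(\ell)}\|)/\|\theta_k^{(\ell)}\|.$$

A row whose norm is at most a cutoff is deleted by setting $w_k=\infty$. We allow any cutoff in $[0,\lambda]$.

The output $\hat\theta$ is the limit of the iterates. If they do not converge, it is a measurably chosen accumulation point with the most non-zero rows.

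## 3 FALSE SELECTION IN VARYING COEFFICIENT MODELS

### 3.1 Eigensplines

Let $\operatorname{sc}(x)$ count the sign changes of a vector, ignoring zeros. We use three classical facts (Gantmacher and Krein, 2002; Karlin, 1968).

- The matrix $B$ is totally non-negative, meaning that all its minors are non-negative.
- Multiplication by a totally non-negative matrix does not increase $\operatorname{sc}$.
- A non-singular totally non-negative matrix with positive entries next to the diagonal has simple eigenvalues $c_1>\dots>c_d>0$. Its first eigenvector $v_1$ can be taken strictly positive. Every non-zero combination of the eigenvectors $v_i,\dots,v_j$ has between $i-1$ and $j-1$ sign changes.

By the Cauchy–Binet formula, the third fact applies to $G$. From now on $c_j$ and $v_j$ are its eigenvalues and unit eigenvectors. We call $\psi_j=\sum_l v_{jl}B_l$ the $j$th *eigenspline*. Since $Gu=(2/T)B'(Bu)$,

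$$\operatorname{sc}(Bu)\ge\operatorname{sc}(Gu)\ge d-r\qquad\text{for }0\ne u\in\operatorname{span}(v_{d-r+1},\dots,v_d).\tag{2}$$

Also $\operatorname{sc}(Bv_j)\le\operatorname{sc}(v_j)$, so $\psi_j$ changes sign exactly $j-1$ times over the sampling times.

### 3.2 The least noise that creates a critical point

Take $\lambda=1$. We call $\theta$ *critical for $z$* if

$$[H(z-\theta)G]_k=p_1'(\|\theta_k\|)\,\theta_k/\|\theta_k\|\qquad\text{whenever }\theta_k\ne0.\tag{3}$$

This includes all local minimizers of $\frac12Q_H(z-\theta)+\sum_kp_1(\|\theta_k\|)$.

Let $\mathcal F$ be the set of non-zero matrices in which every row is zero or has norm at least $a$. This set is closed. Define

$$I(H)=\min_{\theta\in\mathcal F}Q_H(\theta),\qquad J(H)=\frac1{c_1\max_kH_{kk}},$$

and let $\mathcal M(H)$ be the set of minimizers in the first expression.

**THEOREM 1.** *For every positive definite $H$, the following hold.*

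1. *The infimum of $Q_H(z)$ over all $z$ having a non-zero critical point is $\min\{I(H),J(H)\}$.*
2. *If $\theta\in\mathcal M(H)$ has $q$ non-zero rows and rank $r$, then $r(r+1)/2\le q$, and its rows span exactly $\operatorname{span}(v_{d-r+1},\dots,v_d)$.*

The value $J(H)$ is the cost of pushing one score past the entry threshold. The value $I(H)$ is the cost of holding a set of TFs in the flat part of the penalty. No partly shrunken configuration is cheaper than both, however non-convex the loss is.

### 3.3 Frequency and shape of false discoveries

Let $S$ index the non-zero rows of $\theta^*$ and $N$ the zero rows. We use the following conditions as $n\to\infty$.

- **(A1)** $K$, the times and the basis are fixed, and $\Sigma_n\to\Sigma$, which is positive definite.
- **(A2)** The errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and a moment generating function that is finite near zero.
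- **(A3)** $\lambda$ is deterministic, $\lambda\to0$ and $m\lambda^2\to\infty$.
- **(A4)** $S$ and $N$ are fixed and non-empty. Moreover $b_n/\lambda\to\infty$, where $b_n$ is the smallest norm among the non-zero rows of $\theta^*$ and all rows of $R_2(\theta^*)$.

Condition (A3) is the range in the oracle theorem of Wang *et al.* (2007). Condition (A4) says that the true effects are strong and that the initial ridge fit passes some of them to every TF. It excludes an irrelevant TF that is uncorrelated with all other TFs.

For fixed $\theta^*$, (A4) holds for Lebesgue-almost every $\Sigma$. Indeed, each row of the limiting ridge fit is a rational function of $\Sigma$ that is not identically zero. To see the latter, take $\Sigma$ diagonal for a relevant row, and add one correlation with a relevant TF for an irrelevant row.

Now put

$$H=\Sigma_{NN}-\Sigma_{NS}\Sigma_{SS}^{-1}\Sigma_{SN},\qquad I=I(H),\qquad J=J(\Sigma),\qquad s_n=\frac{m\lambda^2}{4\sigma^2}.$$

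Let $\nu=\max_k\Sigma_{kk}$, which is at most $1/4$ because the covariates are probabilities. A single row $av_d$ gives $I\le a^2c_d\nu$. Since the B-splines sum to one, $c_1+(d-1)c_d\le\operatorname{tr}G\le2$, and so $c_1c_d\le1/(d-1)$. Therefore

$$\frac{J(H)}I\ge\frac JI\ge\frac1{a^2c_1c_d\nu^2}\ge\frac{d-1}{a^2\nu^2}>1.\tag{4}$$

Thus, with binding probabilities and B-splines, the flat part of the penalty is always the cheaper route in Theorem 1.

**THEOREM 2.** *Assume (A1)–(A4). Let $q$ be the number of irrelevant TFs selected, let $E_n=\{q\ge1\}$, and fix $\delta>0$.*

1. *$\log P(E_n)=-s_n\{I+o(1)\}$. The same formula holds for the probability that $\hat\theta$ differs from the oracle least squares estimate.*
2. *With conditional probability tending to one given $E_n$, the matrix $\hat\theta_N/\lambda$ is within $\delta$ of an element of $\mathcal M(H)$ with the same non-zero rows, and every falsely selected curve changes sign at least $d-r(q)$ times. Here $r(q)$ is the largest integer $r$ with $r(r+1)/2\le q$.*
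3. *Suppose that $|N|\le2$, or that the correlation matrix of $H$ has smallest eigenvalue greater than $1/3$. Then, with conditional probability tending to one, $q\le2$ and every falsely selected $\hat\theta_k/\|\hat\theta_k\|$ is within $\delta$ of $\pm v_d$.*

The limiting shapes do not depend on the shapes of the true effects. Even if all true effects are constant in time, the false curves in part 3 change sign $d-1$ times.

### 3.4 Permuted expression values

Now permute all $m$ expression values uniformly at random and run the algorithm with the same $\lambda$. Probabilities refer to both the errors and the permutation. We need one more condition.

- **(A5)** The $m$ means $Ey_{ij}$ are uniformly bounded, and their empirical variance tends to $\tau^2$.

**THEOREM 3.** *Assume (A1)–(A3) and (A5), and let the cutoff be zero. Let $E_n^\pi$ be the event that some TF is selected from the permuted data. Then*

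$$\log P(E_n^\pi)=-s_n\frac{\sigma^2}{\sigma^2+\tau^2}\{J+o(1)\}.$$

*For every $\delta>0$, with conditional probability tending to one given $E_n^\pi$, every selected $\hat\theta_k/\|\hat\theta_k\|$ is within $\delta$ of $\pm v_1$, and no selected curve changes sign. The upper bound on $P(E_n^\pi)$ also holds with a positive cutoff.*

When both theorems apply, $P(E_n^\pi)=P(E_n)^{\kappa+o(1)}$, where

$$\kappa=\frac JI\cdot\frac{\sigma^2}{\sigma^2+\tau^2}.$$

The difference comes from the starting value. On the original data every TF starts in the flat part of the penalty, and on permuted data every TF starts near zero.

With $K$ fixed, false selection is rare. The next result shows the same effects in a setting where it is typical.

**COROLLARY.** *Suppose there are $M\to\infty$ modules of $K$ TFs each, and that the centred binding columns of different modules are orthogonal. Let every module have sample covariance matrix $\Sigma$ and the same sets $S$ and $N$. Assume i.i.d. Gaussian errors, (A1) and (A4) uniformly over modules, and (A5). Choose $\lambda$ so that $s_nI=\gamma\log M$, where $0<\gamma<1$.*

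*Then $M^{1-\gamma+o_P(1)}$ irrelevant TFs are selected. All but a fraction $o_P(1)$ of them lie in modules obeying the shape conclusions of Theorem 2, with $q$ counted within the module. If $\gamma\kappa>1$, then with probability tending to one nothing is selected from the permuted data.*

### 3.5 A penalty under which shape is informative

Replace $\|\theta_k\|$ by $\{T^{-1}\sum_j\beta_k(t_j)^2\}^{1/2}$ throughout the algorithm and in (A4). This is the within-group standardization cited in Section 1.

**THEOREM 4.** *Use this norm, and assume (A1)–(A4) with Gaussian errors. Fix $k\in N$, and condition on the iterates converging and TF $k$ being selected. Then the direction of $(\hat\beta_k(t_j))_{j\le T}$ converges in total variation to the uniform law on the unit sphere of the column space of $B$.*

Choose in advance an $h$-dimensional space of periodic-looking splines, with $0<h<d$. For a false discovery, the share of the curve's sum of squares lying in that space is asymptotically $\mathrm{Beta}(h/2,(d-h)/2)$. Its upper tail therefore gives a $P$-value for periodicity that is asymptotically valid after selection.

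## 4 EXAMPLES

**Two irrelevant TFs.** Let $H$ have equal diagonal entries $h$ and correlation $\rho$. By Theorem 1, the rows of a minimizer are multiples of $v_d$, which gives

$$I=a^2c_dh\min\{1,\;2(1-|\rho|)\}.$$

For $|\rho|<1/2$, false discoveries occur singly. For $|\rho|>1/2$, they occur as a pair, with opposite curves when $\rho>0$.

**Large collinear clusters.** The dependence on $q$ in Theorem 1 cannot be removed. Choose a $q\times d$ matrix $U$ with unit rows, any $d$ of them independent, such that $U'U\succeq(q/2d)\,\mathrm{Id}$. Require also that every unit vector is within $\delta$ of at least $d$ rows. Let $P$ be the projection onto the columns of $U$, and take $H$ proportional to $\mathrm{Id}-(1-\eta)P$.

Comparison with $aU$ shows that, as $\eta\to0$, minimizers accumulate only at matrices $UC\in\mathcal F$ with $\|C\|^2\le2da^2c_1/c_d$. Fewer than $d$ rows of $UC$ vanish, so all singular values of $C$ are at least $a-\delta\|C\|$. For small $\delta$, the row directions of $UC$ are therefore $O(\delta)$-dense in the sphere. Some row then has only positive entries, and its curve does not change sign.

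**Many modules.** For module $g$, take $X=\frac12+W_g\Sigma^{1/2}$, where the $W_g$ are disjoint sets of non-constant columns of a Sylvester–Hadamard matrix. Let $\Sigma$ be generic and small enough that $X$ has entries in $[0,1]$. Give every module the coefficients $\theta^\circ/M$ for a fixed $\theta^\circ$, and let $M^2\log M=o(n)$. The conditions of the Corollary then hold with $\tau=0$, and $\kappa>1$ by (4).

## 5 APPLICATION TO THE YEAST CELL CYCLE DESIGN

The $\alpha$-factor experiment has 18 times, $0,7,\dots,119$ min, covering about two cycles. Wang *et al.* (2007) used cubic splines with two interior knots, so $d=6$. They do not report the knot positions, and we take them equally spaced. Numerically, $c_6\approx0.019$ and

$$v_6\propto(0.184,\,-0.715,\,1,\,-1,\,0.715,\,-0.184).$$

**Table 1.** The limiting false curve $\psi_6$, scaled so that its largest sampled value is 1

| Time (min) | 0 | 7 | 14 | 21 | 28 | 35 | 42 | 49 | 56 |
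|---|---|---|---|---|---|---|---|---|---|
| Value | 0.75 | −0.57 | −0.90 | −0.57 | 0.08 | 0.71 | 1.00 | 0.80 | 0.30 |
| **Time (min)** | **63** | **70** | **77** | **84** | **91** | **98** | **105** | **112** | **119** |
| Value | −0.30 | −0.80 | −1.00 | −0.71 | −0.08 | 0.57 | 0.90 | 0.57 | −0.75 |

The interior troughs are at 14 and 77 min, and the interior peaks are at 42 and 105 min. Both gaps are 63 min, close to one cell cycle, and the four amplitudes are nearly equal. No expression data enter this calculation.

The largest row sum of $G$ gives $c_1<0.48$. By (4), $J/I>120$ for any binding probabilities satisfying (A1). If the signal accounts for at most half of the total variance, then $\kappa>60$.

## 6 CONCLUSIONS AND DISCUSSION

Among splines with a given coefficient norm, the most oscillating eigenspline has the smallest sum of squares over the sampling times. It is therefore the cheapest curve for noise to hold in the flat part of the penalty. Under (A1)–(A4), this mechanism determines both how often gSCAD errs and what its errors look like. Permutation moves the start of the algorithm out of that region and so measures a different mechanism.

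These results do not show that the 52 additional yeast TFs are false, and we have not reanalysed those data. Our probabilistic results are asymptotic. They do not cover tuning by cross-validation, errors correlated over time, weak true effects, a fixed deletion cutoff, or the additional $L_2$ penalty used in the yeast analysis.

The results do suggest two checks. The artefact in Table 1 has a fixed phase up to sign, so fitted curves can be compared with it directly. Refitting with the norm of Section 3.5 gives periodicity a known null distribution.

## SUPPLEMENTARY MATERIALS

### S1 Ridge fits

Let $\theta=R_w(z)$ and $g=H(z-\theta)G$. The fit is characterized by $g_k=w_k\theta_k$ when $w_k$ is finite, and $\theta_k=0$ otherwise. This gives three properties.

- **(R1)** $R_w$ is linear, and $R_w(z)=z$ if $w_k=0$ on all non-zero rows of $z$.
- **(R2)** $\langle\theta,z-\theta\rangle\ge0$. Hence $Q(\theta)\le Q(z)$ and $Q(z-\theta)\le Q(z)$.
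- **(R3)** $R_w(zP)=R_w(z)P$ whenever $P$ commutes with $G$.

By (R2), the iterates are bounded. Deletions are permanent, so there is a last one. After it has taken effect, concavity of $x\mapsto p_\lambda(\sqrt x)$ shows that each step lowers (1) by at least $\frac12Q(\theta^{(\ell+1)}-\theta^{(\ell)})$. This is the majorization argument of Hunter and Li (2005).

Successive differences therefore tend to zero. Passing to the limit in the normal equations shows that every accumulation point, after scaling by $\lambda$, is critical. A critical point is itself a ridge fit, with infinite weights on its zero rows.

### S2 Proof of Theorem 1

In this subsection $I$ and $J$ mean $I(H)$ and $J(H)$.

*Part 1.* Put $D=\min(I,J)$. A single row $av_d$ shows that $IJ\le a^2$, so $D\le a$.

Let $\theta\ne0$ be critical for $z$, and let $\theta_k$ be its shortest non-zero row. Set

$$x=\min(\|\theta_k\|/a,\,1),\qquad p=p_1'(\|\theta_k\|).$$

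The formula for $p_1'$ gives $x+p\ge1$ and $\|\theta_k\|p=axp$. We bound the three terms in

$$Q(z)=Q(\theta)+2\langle\theta,z-\theta\rangle+Q(z-\theta).$$

First, $\theta/x\in\mathcal F$, so $Q(\theta)\ge x^2I$. Second, (3) gives

$$\langle\theta,z-\theta\rangle=\sum_i\|\theta_i\|\,p_1'(\|\theta_i\|)\ge axp.$$

Third, let $U$ have row $k$ equal to $\theta_k/\|\theta_k\|$ and all other rows zero. Then $\langle U,z-\theta\rangle=p$ and $Q(U)\le1/J$, so the Cauchy–Schwarz inequality gives $Q(z-\theta)\ge p^2J$. Together,

$$Q(z)\ge x^2I+2axp+p^2J\ge D(x+p)^2+(J-D)p^2\ge D+(J-D)p^2.\tag{5}$$

For sharpness, any $z\in\mathcal M(H)$ is critical for itself and has $Q(z)=I$. Next, let $H_{kk}$ be maximal, let $e_k$ be the $k$th coordinate vector, and take $z=(1+\eta)Je_kv_1'$ with $\eta>0$. Then $Q(z)=(1+\eta)^2J$ and $\|[HzG]_k\|=1+\eta$. Zero is not a minimizer of the loss, so a global minimizer is a non-zero critical point. Let $\eta\to0$.

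*Part 2.* Let $\theta\in\mathcal M(H)$ and $F=\theta'H\theta$. For orthogonal $O$, we have $\theta O\in\mathcal F$ and $Q(\theta O)=\operatorname{tr}(O'FOG)$. Differentiating at the identity gives $FG=GF$. The $c_j$ are distinct, so $F=\sum_jf_jv_jv_j'$. Taking $O$ to exchange two eigenvectors shows that $f_1\le\dots\le f_d$. The row space of $\theta$ is the range of $F$, and is therefore spanned by the last $r$ eigenvectors.

The rank bound starts from the dimension count of Barvinok (1995) and Pataki (1998). An extra step makes it hold for every minimizer.

Write $\theta=UV'$ with $V=(v_{d-r+1},\dots,v_d)$. The rows $u_k$ of $U$ span $\mathbb R^r$, and $E=U'HU$ is positive definite. Suppose that $r(r+1)/2>q$. Then there is a non-zero symmetric matrix $A$ with $u_k'Au_k=0$ for all $k$. It is indefinite, because the $u_k$ span $\mathbb R^r$. Hence $\mathrm{Id}+tA$ is positive semidefinite on an interval $[t_-,t_+]$ with $t_-<0<t_+$, and is singular at both ends. On this interval define

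$$E_t=E^{1/2}(\mathrm{Id}+tA)E^{1/2},\qquad\theta(t)=UE^{-1/2}E_t^{1/2}V'.$$

Since $\theta(t)\theta(t)'=U(\mathrm{Id}+tA)U'$, the row norms do not change, and $\theta(t)\in\mathcal F$. Since $\theta(t)'H\theta(t)=VE_tV'$, the function $Q(\theta(t))$ is affine in $t$. It is minimal at $t=0$, so it is constant.

Thus $\theta(t_-)$ and $\theta(t_+)$ are minimizers of rank less than $r$. By the first paragraph, their rows are orthogonal to $v_{d-r+1}$. The affine function $(E_t)_{11}$ then vanishes at both ends, so $E_{11}=0$. This contradicts the positive definiteness of $E$. ∎

### S3 Moderate deviations

We say that $z$ obeys the *deviation principle at speed $s$* if $s^{-1}\log P(z\in A)$ has upper limit at most $-\inf_AQ_\Sigma$ for closed $A$, and lower limit at least $-\inf_AQ_\Sigma$ for open $A$.

**LEMMA.** *Under (A1)–(A3), $(\tilde\theta-\theta^*)/\lambda$ obeys the principle at speed $s_n$. If (A5) also holds, the least squares estimate from the permuted data, divided by $\lambda$, obeys it at speed $s_n\sigma^2/(\sigma^2+\tau^2)$.*

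*Proof.* By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), it suffices to show that, for each fixed $U$,

$$s^{-1}\log E\exp\{2s\langle U,z\rangle_\Sigma\}\to Q_\Sigma(U).$$

Let $X_c$ be the centred design and $W=X_c\Sigma_n^{-1}\Sigma UB'$. Index its entries by $i=1,\dots,m$. They are bounded, they sum to zero, and $\sum_iW_i^2=\frac m2\{Q_\Sigma(U)+o(1)\}$.

For the original data, $2s_n\langle U,z\rangle_\Sigma=(\lambda/\sigma^2)\sum_iW_i\epsilon_i$. Since $\lambda\to0$, a Taylor expansion of the cumulant generating function gives the limit.

For the permuted data, the exponent is $\lambda/(\sigma^2+\tau^2)$ times

$$V+\sum_iW_i\epsilon_{\pi(i)},\qquad V=\sum_iW_if_{\pi(i)},\qquad f_i=Ey_i.$$

The permuted errors are i.i.d. and independent of $\pi$. It remains to show that, for $u=O(\lambda)$,

$$\log Ee^{uV}=\tfrac12u^2\Big\{\tau^2\sum_iW_i^2+o(m)\Big\}.\tag{6}$$

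We use an exchangeable pair, as in Chatterjee (2007). Obtain $V^*$ from $V$ by exchanging the values of $\pi$ at two independent uniform indices. Then $V-V^*$ is bounded and $E(V-V^*\mid\pi)=2V/m$. By exchangeability,

$$E\,Ve^{uV}=\tfrac m4E\,(V-V^*)(e^{uV}-e^{uV^*})=u\{1+O(u)\}\,E\,\Delta e^{uV},$$

where

$$\Delta=\frac1{4m}\sum_{i,j}(W_i-W_j)^2(f_{\pi(i)}-f_{\pi(j)})^2,\qquad E\Delta=\tau^2\sum_iW_i^2+o(m).$$

The function $\Delta$ is $O(m)$ and changes by $O(1)$ under a transposition. For such functions, the inequality of Maurey (1979) gives $P(|\Delta-E\Delta|>\eta m)\le2e^{-c\eta^2m}$ for some $c>0$.

Since $EV=0$ and $V=O(m)$, we have $e^{uV}/Ee^{uV}\le e^{o(m)}$. Hence $E\,\Delta e^{uV}/Ee^{uV}=E\Delta+o(m)$, uniformly for $u=O(\lambda)$. Integrating the derivative of $\log Ee^{uV}$ gives (6). ∎

Minimizing $Q_\Sigma(z)$ over $z_S$ gives $Q_H(z_N)$. So $z_N$ obeys the same principle with $Q_H$ in place of $Q_\Sigma$.

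### S4 Proof of Theorem 2

*Reduction.* Put $z=(\tilde\theta-\theta^*)/\lambda$ and $\Omega=\{Q_\Sigma(z)\le C\}$, where $C$ is a large constant. By the Lemma, $P(\Omega^c)\le e^{-s_n(C+o(1))}$. On $\Omega$, all ridge fits of $z$ are uniformly bounded, by (R2).

Work on $\Omega$ with $n$ large. By (A4), every row of $\theta^{(0)}/\lambda=R_2(\theta^*)/\lambda+R_2(z)$ has norm greater than $a$. All the next weights vanish, so $\theta^{(1)}=\tilde\theta$.

Whenever the weights on $S$ vanish, (R1) shows that the next iterate is $\theta^*+\lambda R_w(z)$. By (A4) and induction, those weights vanish forever. Minimizing over the unpenalized rows replaces $\Sigma_n$ by its Schur complement $H_n$, and $H_n\to H$.

The irrelevant rows, divided by $\lambda$, therefore follow a *reduced algorithm* with matrix $H_n$, data $z_N$, tuning parameter 1 and starting value $z_N$. In particular, $\hat\theta_N/\lambda$ is critical for $z_N$. If $\hat\theta_N=0$, then $\hat\theta$ is the oracle estimate.

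Since $Q_{H_n}/Q_H\to1$ uniformly, $I(H_n)\to I$. Also $J(H_n)\to J(H)$, which exceeds $I$ by (4). We now prove three claims, each on $\Omega$ and for large $n$.

**(a)** *On $E_n$, $Q_H(z_N)\ge I-o(1)$.* This follows from (5).

**(b)** *For every $\delta>0$ there is $\eta>0$ such that, on $E_n\cap\{Q_H(z_N)\le I+\eta\}$, the matrix $\hat\theta_N/\lambda$ is within $\delta$ of an element of $\mathcal M(H)$ with the same non-zero rows.*

Otherwise there are non-zero critical points $\theta$ violating the conclusion, along a sequence with $n\to\infty$ and $\limsup Q_H(z_N)\le I$. In (5) we must have $p\to0$, and hence $x\to1$. Now $\theta/x\in\mathcal F$, and $\limsup Q_H(\theta/x)\le I$ by (R2). A subsequence therefore converges to an element of $\mathcal M(H)$. Non-zero rows in $\mathcal F$ have norm at least $a$, so the sets of non-zero rows eventually agree. This is a contradiction.

**(c)** *For $\theta^\circ\in\mathcal M(H)$ and $\eta>0$, there is an open neighbourhood $\mathcal U$ of $z^\circ=(1+\eta)\theta^\circ$ such that $z_N\in\mathcal U$ implies $E_n$.*

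If the weights vanish on the non-zero rows of $\theta^\circ$, the next iterate is $z^\circ+R_w(z_N-z^\circ)$. By (R2), those rows have norm at least $a(1+\eta/2)$ when $\mathcal U$ is small. This also holds for the starting value, and so by induction for all iterates.

The Lemma, with (a) and (c), proves part 1 on letting $\eta\to0$. By (b), the event that $E_n$ occurs without the stated closeness has probability at most $e^{-s_n(I+\eta+o(1))}+P(\Omega^c)$. This is $o(P(E_n))$.

Theorem 1 and (2) give at least $d-r(q)$ sign changes for each non-zero row of the nearby minimizer. A lower bound on sign changes survives small perturbations, uniformly over the compact set $\mathcal M(H)$. This proves part 2.

For part 3, let $\phi>1/3$ be the smallest eigenvalue of the correlation matrix. If $\theta\in\mathcal F$ has three or more non-zero rows, then

$$Q_H(\theta)\ge c_d\phi\sum_kH_{kk}\|\theta_k\|^2>a^2c_d\min_kH_{kk}\ge I.$$

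So every minimizer has at most two non-zero rows, as is automatic when $|N|\le2$. By Theorem 1, its rows are multiples of $v_d$. ∎

### S5 Proof of Theorem 3

Let $z$ be the least squares estimate from the permuted data divided by $\lambda$, and scale the iterates likewise. Write $Q=Q_{\Sigma_n}$, $\nu_n=\max_k(\Sigma_n)_{kk}$ and $J_n=J(\Sigma_n)$. Put $z^{[j]}=zv_jv_j'$, so that $Q(z)=\sum_jQ(z^{[j]})$.

For any ridge fit $\theta$, let $g=\Sigma_n(z-\theta)G$. Properties (R2) and (R3) and the Cauchy–Schwarz inequality give

$$Q(\theta^{[j]})\le Q(z^{[j]}),\qquad(g_k\cdot v_j)^2\le\nu_nc_jQ(z^{[j]}).\tag{7}$$

Hence $\|g_k\|\le\zeta$ for every $k$, where $\zeta^2=\nu_n\sum_jc_jQ(z^{[j]})\le Q(z)/J_n$.

*Upper bound.* Suppose that $\zeta<1$. A row with finite weight $w_k\ge1$ has norm at most $\zeta/w_k<1$, so its next weight is at least $w_k/\zeta$. The weights start at 2, so the iterates tend to zero, whatever the cutoff. Thus $E_n^\pi$ implies $\zeta\ge1$ and $Q(z)\ge J_n$. The Lemma gives the upper bound.

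*Lower bound.* Let $\Sigma_{kk}=\nu$ and $z^\circ=(1+\eta)Je_kv_1'$. Take $z$ in a small neighbourhood of $z^\circ$ and $n$ large, so that $\|[\Sigma_nzG]_k\|>1$.

Suppose that a ridge fit has $w_k<\infty$ and $\theta_k=0$. Then $g_k=0$, so $\langle z^\circ,z-\theta\rangle=0$. By (R2),

$$Q(z-\theta)\le\langle z-z^\circ,z-\theta\rangle,$$

and hence $Q(z-\theta)\le Q(z-z^\circ)$. So $\theta$ is close to $z^\circ$, which contradicts $\theta_k=0$. With cutoff zero, row $k$ is therefore never deleted.

If the iterates tended to zero, we would have

$$\|\theta_k^{(\ell+1)}\|/\|\theta_k^{(\ell)}\|\to\|[\Sigma_nzG]_k\|>1,$$

which is impossible. Thus $E_n^\pi$ occurs on this neighbourhood. Since $Q_\Sigma(z^\circ)=(1+\eta)^2J$, the Lemma gives the lower bound as $\eta\to0$.

*Shape.* For any $\eta>0$, the lower bound and the Lemma show that $Q(z)\le J_n+\eta$ with conditional probability tending to one. Together with $\zeta\ge1$, this gives

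$$\sum_{j\ge2}(c_1-c_j)Q(z^{[j]})\le c_1\eta.$$

Apply (7) to the scaled output $\theta$. The components of $\theta_k$ and $g_k$ orthogonal to $v_1$ are $O(\sqrt\eta)$. For a selected row, (3) shows that $\theta_k+g_k$ has the direction of $\theta_k$ and has length $\|\theta_k\|+p_1'(\|\theta_k\|)\ge1$. That direction is therefore within $O(\sqrt\eta)$ of $\pm v_1$. For small $\eta$ its entries have one sign, and so does the curve. ∎

### S6 Proof of the Corollary

Orthogonality forces $M\le n$, so (A3) holds. It also makes the algorithm run separately in each module. With Gaussian errors, the least squares errors of the modules are i.i.d. Choose $C>I/\gamma$ in S4, so that $\Omega$ holds in all modules with probability tending to one.

By (a) and Markov's inequality, at most $M^{1-\gamma+o_P(1)}$ modules contain a false selection. By (c), their number is at least a binomial variable with mean at least $M^{1-\gamma(1+\eta)^2+o(1)}$, for every $\eta>0$. Modules have fixed size, so this proves the count.

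By (b), at most $M^{1-\gamma(1+\eta'/I)+o_P(1)}$ of these modules violate the shape conclusions, for some $\eta'>0$. This is a vanishing fraction.

Finally, the estimates in S3 are uniform over modules. The upper bound in S5 and a union bound show that the probability of any selection from permuted data is at most $M^{1-\gamma\kappa+o(1)}$. ∎

### S7 Proof of Theorem 4

Change basis so that $B'B=T\,\mathrm{Id}$. The new norm is then Euclidean, and $G=2\,\mathrm{Id}$. The Lemma and the reduction in S4 remain valid, since they use no special property of the basis.

Define the reduced algorithm for all $z_N$, and let $A_n$ be the event that it converges with row $k$ non-zero. By (R3), replacing $z_N$ by $z_NO$, for orthogonal $O$, multiplies every iterate by $O$. This leaves both $A_n$ and the Gaussian law of $z_N$ unchanged. Given $A_n$, the direction of row $k$ is therefore exactly uniform.

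The event $A_n$ contains the open set on which all rows of $z_N$ have norm greater than $a$. Hence $P(A_n)\ge e^{-C_0s_n}$ for some $C_0$ and all large $n$. Taking $C>C_0$ gives $P(\Omega^c)=o(P(A_n))$. On $\Omega$, the full algorithm converges exactly when the reduced one does, and their irrelevant rows agree up to the factor $\lambda$. The two conditional laws therefore differ by $o(1)$ in total variation. ∎
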